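# ONE-POINT OPTIMISATION OF HEAVY-TAILED CONVEX LOSSES: NEARLY TIGHT BOUNDS AT HIGH CONFIDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient-free methods for heavy-tailed problems usually assume that each sample function is convex, and that its values and Lipschitz constant have bounded moments of order $\alpha\in(1,2)$. With one value per sample, Bashirov, Gasnikov and Lobanov reach accuracy $\varepsilon$ in dimension $d$ after $\tilde O((d/\varepsilon^2)^q)$ oracle calls, where $q=\alpha/(\alpha-1)$. We ask how far this can be improved, on the unit ball with unit moment bounds. For large $d$, small $\varepsilon$ and failure probability $\beta\le e^{-d}$, we show that convex and convex-concave problems have oracle complexity

$$\tilde\Theta\big(d\log(1/\beta)\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt d\}^{\alpha}\big).$$

In high dimension the accuracy exponent is therefore $\alpha^2/(\alpha-1)$. This exceeds both the finite-variance exponent $4$ and the mean-estimation exponent $q$. At constant confidence and for $d\ge\varepsilon^{-5q}$, we determine the complexity within a factor $\tilde O(1/\varepsilon)$. This gap shrinks to logarithms if the law of a sample may depend on the past while its mean stays fixed. Our upper bound counts oracle calls only.

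## 1 INTRODUCTION

We study the non-smooth convex problem

$$\min_{x\in Q}\ \{f(x)=\mathbb E f(x,\xi)\}\tag{1}$$

and the convex-concave problem

$$\min_{x\in Q}\max_{y\in Q}\ \{f(x,y)=\mathbb E f(x,y,\xi)\},\tag{2}$$

where $Q$ is the unit ball of $\mathbb R^d$. Feedback is one-point: a call returns a single value of a fresh sample function. Throughout, $\alpha\in(1,2)$ is the order of the available moments and $q=\alpha/(\alpha-1)$. Note that $q+\alpha=q\alpha=\alpha^2/(\alpha-1)$.

### 1.1 MOTIVATION

Following the two-point method of [9], the authors of [1] solve (1) and (2) with high probability in $\tilde O(d^q\varepsilon^{-2q})$ one-point calls. They describe this rate as optimal in $\varepsilon$.

For finite variance that description is correct in high dimension. The rate $d^2\varepsilon^{-4}$ of [5] is optimal for $d\gtrsim\varepsilon^{-4}$ [13]. He and Zhang [8] determine the dependence on $\beta\le e^{-d}$ for regret under light tails. Their rates correspond to $d\log(1/\beta)\min\{\varepsilon^{-4},d\varepsilon^{-2}\}$ calls.

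Lower bounds for heavy tails usually place a hard instance on a rare event [2, 11]. Applied to [13], this gives the accuracy exponent $\max\{4,q\}$. The closest heavy-tailed result is due to Obozov, Dvinskikh and Gasnikov [12, Theorem 4], who assume no regularity of the sample functions. For $\varepsilon\lesssim d^{-1/4}$ they prove the bounds in Table 1.

### 1.2 CONTRIBUTION

We show that the high-confidence exponent in high dimension is $q+\alpha$, strictly between $\max\{4,q\}$ and $2q$. For $\alpha=3/2$, the exponent $6$ of [1] can be lowered to $9/2$ and no further.

The lower bounds use a random convex function whose mean has a hidden slope, while the law of each single value depends on that slope only in the extreme tail.

| Source | Bound | Restrictions | Oracle calls, up to logarithms |
|---|---|---|---|
| [1] | upper | | $d^q\varepsilon^{-2q}$ |
| [12] | upper | constant $\beta$, $\varepsilon\lesssim d^{-1/4}$ | $d^{\min\{q+1,\,1/2+9q/8\}}\varepsilon^{-q}$ |
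| [12] | lower | the same | $d^{\max\{2,\,3-q/4\}}\varepsilon^{-q}$ |
| Theorem 3.1 | lower | | $d\log(1/\beta)\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt d\}^\alpha$ |
| Theorem 3.2 | lower | | $d^2\varepsilon^{-q}\min\{1/\varepsilon,d^{1/(3q)}\}^{\alpha-1}$ |
| Theorem 3.3 | lower | martingale oracle, $d\ge\varepsilon^{-5q}$ | $d^2\varepsilon^{-q-\alpha}$ |
| Theorem 3.4 | upper | no running-time bound | $d(d+\log(1/\beta))\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt d\}^\alpha$ |

Table 1: One-point feedback under heavy tails. Lower bounds require large $d$, small $\varepsilon$ and $\beta\le1/4$.

### 1.3 PAPER ORGANISATION

Section 2 fixes the model, and Section 3 states the theorems and their ideas. Appendices A and B prove the lower bounds. Appendix C proves the upper bound.

## 2 PRELIMINARIES

**Notation.** Norms are Euclidean, and $B(r)$ is the centred ball of radius $r$. Constants $c,C$ and those hidden in $\lesssim$ depend only on $\alpha$. A tilde hides powers of $\log(ed/\varepsilon)$.

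### 2.1 ASSUMPTIONS ON OBJECTIVE FUNCTION

We use Assumptions 2.1, 2.3 and 2.7 of [1], with $\mu=0$ and $R=M_2=G=1$.

**Assumption 2.1.** Each $f(\cdot,\xi)$ is convex and $M(\xi)$-Lipschitz on $B(2)$. Moreover, $\mathbb EM(\xi)^\alpha\le1$ and $\mathbb E|f(x,\xi)|^\alpha\le1$ for all $x\in B(2)$. For (2), the samples are convex-concave and satisfy the same bounds on $B(2)\times B(2)$.

We call such a random function an *instance*, and use the same letter for its mean. Mixtures of instances are instances.

### 2.2 ORACLE COMPLEXITY

A method may be randomised and may query anywhere in the domain of Assumption 2.1. Its output must be feasible. The error is $f(\hat x)-\min_Qf$ for (1) and $\max_{x,y\in Q}[f(\hat x,y)-f(x,\hat y)]$ for (2).

**Definition 2.2.** $N(\varepsilon,\beta)$ is the least number of calls with which some method has error at most $\varepsilon$, with probability at least $1-\beta$, on every instance with i.i.d. samples.

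A *martingale oracle* chooses an instance before each query, using the past and its own randomness. All its choices have the same mean $f$. The corresponding complexity is $N^{\rm mart}\ge N$.

## 3 MAIN RESULTS

In the lower bounds and Corollary 3.5, we assume $d\ge d_0(\alpha)$, $\varepsilon\le\varepsilon_0(\alpha)$ and $\beta\le1/4$.

### 3.1 CONVEX CASE

**Theorem 3.1 (Price of confidence).** *Under Assumption 2.1,*

$$N(\varepsilon,\beta)\gtrsim d\log(1/\beta)\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt{d/\log d}\}^{\alpha}.$$

The construction starts from an identity. If $u$ is uniform on $(0,1)$ and $h_\pm>0$, then

$$\max\Big\{\frac{h_-}u,\frac{h_+}{1-u}\Big\}\quad\text{has the same law as}\quad\frac{h_-+h_+}u .$$

The left side is convex in $(h_-,h_+)$. Adding a hidden linear form to $h_+$ and subtracting it from $h_-$ leaves the law unchanged. We then cut $u$ off near $0$ and $1$. The mean becomes finite and depends on the hidden form, but the law depends on it only at the largest values.

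**Theorem 3.2 (Constant confidence).** *Under Assumption 2.1,*

$$N(\varepsilon,\beta)\gtrsim d^2\varepsilon^{-q}\min\{1/\varepsilon,d^{1/(3q)}\}^{\alpha-1}.$$

The exponent $q+\alpha-1$ exceeds $\max\{4,q\}$ for $\alpha<(5-\sqrt5)/2\approx1.38$. As $\varepsilon\to0$, the dimension exponent exceeds $2$. In particular, this improves the lower bound of [12] for every $\alpha\le4/3$.

### 3.2 ORACLE WITH HISTORY-DEPENDENT NOISE

**Theorem 3.3 (Martingale oracle).** *Under Assumption 2.1, if $d\ge\varepsilon^{-5q}$, then*

$$N^{\rm mart}(\varepsilon,\beta)\gtrsim d^2\varepsilon^{-\alpha^2/(\alpha-1)}.$$

The cancellation works only while the hidden form is small at the query. This is why Theorem 3.2 loses a factor $1/\varepsilon$. A martingale oracle avoids the loss by tracking what the method has learnt and recentring the noise.

### 3.3 UPPER BOUND AND SADDLE POINT PROBLEMS

**Theorem 3.4 (Upper bound).** *Under Assumption 2.1, for both (1) and (2), and for all $d\ge1$ and $\varepsilon,\beta\in(0,1/2]$,*

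$$N^{\rm mart}(\varepsilon,\beta)\le\tilde O\big(d\,(d+\log(1/\beta))\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt d\}^{\alpha}\big).$$

The proof smooths large values over a proportionally large radius. This shears the epigraph of a sample, and so preserves convexity.

The lower bounds apply to (2) by taking functions independent of $y$.

**Corollary 3.5.** *Under Assumption 2.1, for both (1) and (2):*

1. *If $\beta\le e^{-d}$, then $N=\tilde\Theta\big(d\log(1/\beta)\,\varepsilon^{-q}\min\{1/\varepsilon,\sqrt d\}^\alpha\big)$.*
2. *If $d\ge\varepsilon^{-5q}$, then $N^{\rm mart}=\tilde\Theta\big(d(d+\log(1/\beta))\,\varepsilon^{-\alpha^2/(\alpha-1)}\big)$.*

## 4 CONCLUSION

For $\alpha<2$, the one-point rate of [1] can be improved in both $d$ and $\varepsilon$. At high confidence we have found the limit of this improvement, up to logarithms. For i.i.d. samples at constant confidence a gap remains, equal to $\tilde O(1/\varepsilon)$ in high dimension. We have not treated strong convexity or running time.

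## REFERENCES

[1] N. Bashirov, A. Gasnikov, A. Lobanov. Zeroth-order methods for non-smooth stochastic problems under heavy-tailed noise.

[2] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inform. Theory*, 2013.

[3] S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

[4] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. *J. ACM*, 2021.

[5] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

[6] D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.

[7] L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

[8] L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

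[9] N. Kornilov et al. Accelerated zeroth-order method for non-smooth stochastic convex optimization problem with infinite variance. *NeurIPS*, 2023.

[10] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

[11] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[12] M. Obozov, D. Dvinskikh, A. Gasnikov. Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284.

[13] N. Rajaraman, Y. Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[14] A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*, 2016.

## A TECHNICAL LEMMAS

In Appendices A and B, $a>0$ is sufficiently small and

$$p=a^q,\qquad\Lambda=a/p,\qquad\iota=a^{q+\alpha},\qquad\text{so that}\quad p\Lambda^\alpha=1.$$

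Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $k(\zeta)=\zeta\chi(\zeta)$.

Let $D$ have density $\frac29(\Lambda a)^{2-\alpha}v^{-3}$ on $v\ge\Lambda a/3$, and equal $0$ otherwise. This density has mass $(\Lambda a)^{-\alpha}\le1$, and $\mathbb ED^\alpha\lesssim1$.

**Lemma A.1 (Masking the tail).** *Let $P_s\ge\frac13\mathrm{Law}(D)$ be probability laws. Suppose that, at some $s$, the weak derivative $\partial_sP_s$ is a function bounded in absolute value by $\ell a^2/v^2$ and supported on $O(1)$ dyadic intervals in $[\Lambda a/3,\infty)$. Then $P_s*\mathcal N(0,1)$ has Fisher information $O(\iota\ell^2)$ at $s$.*

*If the hypothesis holds between $0$ and $s$ with the same intervals, then $\mathrm{KL}(P_0\|P_s)\lesssim\iota\ell^2s^2$.*

*Proof.* By Cauchy–Schwarz, convolution does not increase the information. It is therefore at most a constant times

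$$\int\frac{\ell^2a^4}{v^4}\cdot\frac{v^3}{(\Lambda a)^{2-\alpha}}\,dv\lesssim\ell^2a^4(\Lambda a)^{\alpha-2}=\iota\ell^2,$$

where the integral is over the support. The same computation for $P_s-P_0$ bounds the chi-squared divergence, and hence KL. □

For $r\ge0$ and $s\in\mathbb R$, write

$$\sigma=\max\{r,a\},\qquad h_+=\sigma+s,\qquad h_-=\max\{r,3a\}-s.$$

**Lemma A.2 (Cancellation).** *There is a random convex function $\Phi(r,s)$, nondecreasing in $r$, with the following properties.*

1. *Its Lipschitz constant and $|\Phi(0,0)|$ are $O(\Lambda)$ and have $\alpha$-th moments $O(1)$.*
2. *$\mathbb E\Phi(0,1)\le-a/2$.*
3. *If $|s|\le\sigma/3$, then $V=\Phi(r,s)-7(r-a)_+$ is positive. For a constant $c_p\in[1,2]$, the $s$-derivative of its density is*

$$\frac{c_pa}{v^2}\big[k'(\Lambda h_+/v)-k'(\Lambda h_-/v)\big].\tag{3}$$

*The function (3) is supported on $[\Lambda\sigma/3,4\Lambda\sigma]$ and is $O\big(a(a+|s|)/(\sigma v^2)\big)$.*

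*Proof.* Let $u$ have the probability density $\omega(u)=c_p\chi(u/p)\chi((1-u)/p)$. Define

$$A_-=7(r-a)_++\frac{ah_-}u,\qquad A_+=7(r-a)_++\frac{ah_+}{1-u},\qquad A'_+=7(r-a)+\frac{ah_+}{1-u},$$

$$\Phi=\begin{cases}A_-,&u<1/3,\\ \max\{A_-,A'_+\},&1/3\le u<2/3,\\ \max\{A_-,A_+\},&u\ge2/3.\end{cases}$$

Each branch is convex and nondecreasing in $r$. Item 1 follows from $p\le u\le1-p$, the symmetry of $\omega$, and $\mathbb E(a/u)^\alpha\lesssim a^\alpha p^{1-\alpha}=1$.

At $(0,1)$ we have $A'_+\le-3a\le A_-$ in the middle case, and $A_+>0>A_-$ in the last. Hence

$$\mathbb E\Phi(0,1)=a(3a-1)\int_0^{2/3}\frac{\omega(u)}u\,du+a(1+a)\int_0^{1/3}\frac{\omega(u)}u\,du=-c_pa\log2+O(a^2\log(1/p)).$$

This proves item 2.

Now let $|s|\le\sigma/3$. We have $A_-\ge A_+$ exactly when $u\le u^*=h_-/(h_-+h_+)$. Here $u^*\in[1/3,5/6]$. For $r\le a$ we have $u^*\ge2/3$, and for $r\ge a$ we have $A'_+=A_+$. So in every case

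$$V=a\max\{h_-/u,\ h_+/(1-u)\}\ge a(h_-+h_+),$$

and the right side does not depend on $s$.

For $v\ge a(h_-+h_+)$, the event $V>v$ is the disjoint union of $u<ah_-/v$ and $1-u<ah_+/v$. Both thresholds are at most $5/6$. The density of $V$ there is thus

$$\frac{c_pp}v\big[k(\Lambda h_-/v)+k(\Lambda h_+/v)\big].$$

Differentiating gives (3), whose bracket also vanishes for smaller $v$. The final claim follows from $h_\pm\in[2\sigma/3,10\sigma/3]$ and $|h_+-h_-|\le2(a+|s|)$, since $k'$ is Lipschitz and locally constant outside $[1,2]$. □

The next lemma uses the hidden subspace $y=Wz$ introduced in [13].

**Lemma A.3 (Hidden subspace).** *Let $n$ be large. Let $W\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let $\theta\sim\mathcal N(0,\nu I/n)$ be independent of $W$, with $0<\nu\le1$. A method queries $(y_i,z_i)\in B(10)$ for $i\le N\le n^3$ and outputs $(y_{N+1},z_{N+1})$. Put $t_i=\|y_i-Wz_i\|$ and $s_i=\langle\theta,z_i\rangle$.*

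*Suppose the $i$-th answer, scalar or vector, is $F_i(t_i,s_i)$ plus independent standard Gaussian noise. Here $F_i$ is a random $O(\Lambda)$-Lipschitz function whose law depends only on the observed past and the query. Let $J_i$ be the Fisher information of this answer about $s_i$. Then, with $0/0=0$,*

$$\mathbb E\max_{i\le N+1}\frac{|s_i|}{\|z_i\|}\lesssim\frac{\sqrt{\mathcal J}}n+\sqrt{\frac{N\Lambda^2}{n^3}}+\sqrt{\frac{\log n}n},\qquad\mathcal J=\sum_{i\le N}\mathbb E\big[J_i\min\{t_i,1\}^2\big].$$

*Proof.* Fix the method's seed. The likelihood is positive and Lipschitz, and its scores are square-integrable martingale differences.

Start with $S_0=\{0\}$, and let $\Pi_i$ be the projection onto $S_i^\perp$. Call query $i$ a *hit* if $\|\Pi_{i-1}z_i\|>10t_i$. For a hit, let $e_i$ be the unit vector along $\Pi_{i-1}z_i$. Otherwise let $e_i=0$. Set $S_i=S_{i-1}+\mathbb Re_i$. In both cases $\|\Pi_iz_i\|\le10\min\{t_i,1\}$.

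*Step 1: there are few hits.* Let $K$ be their number. Suppose first that $W$ is independent of the queries, and fix the indices of the first $j$ hits. Given $W$ on the preceding span, each hit requires a $\mathcal N(0,I/n)$ vector to land in a given ball of radius $1/10$. This has probability at most $(e/100)^{n/2}\le e^{-n}$. So under independence $\mathbb P(K\ge j)\le N^je^{-nj}$, and $\mathbb Ee^{nK/4}\le2$.

We use the Gaussian log-Sobolev inequality [7]: for $\gamma=\mathcal N(0,I/n)$,

$$\mathrm{KL}(P\|\gamma)\le\tfrac1{2n}\mathbb E_P\|\nabla\log(dP/d\gamma)\|^2.$$

Apply it to the posterior of $W$ given $\theta$ and the transcript. Each score has second moment $O(\Lambda^2)$. So, given $\theta$, the mutual information between $W$ and the transcript is $O(N\Lambda^2/n)$. The variational formula for KL now gives

$$\mathbb EK\lesssim1+N\Lambda^2/n^2.$$

*Step 2: the score in $\theta$.* Let $G_i=\sum_{j\le i}\ell_jz_j$ be this score, where $\ell_j$ is the score in $s_j$. Given $W$, the projection $\Pi_i$ is determined before answer $i$. Therefore

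$$\mathbb E\|\Pi_iG_i\|^2=\mathbb E\|\Pi_{i-1}G_{i-1}\|^2-\mathbb E\langle e_i,G_{i-1}\rangle^2+\mathbb EJ_i\|\Pi_iz_i\|^2.$$

Summing gives

$$\mathbb E\|\Pi_NG_N\|^2+\sum_i\mathbb E\langle e_i,G_{i-1}\rangle^2\le100\mathcal J.\tag{4}$$

*Step 3: integration by parts.* Under the posterior given $W$ and $j$ answers, a smooth Lipschitz vector field $T$ satisfies

$$(n/\nu)\,\mathbb E\langle\theta,T\rangle=\mathbb E\operatorname{div}T+\mathbb E\langle G_j,T\rangle.$$

Take $j=i-1$ and $T=\langle\theta,e_i\rangle e_i$. Young's inequality gives

$$\mathbb E\langle\theta,e_i\rangle^2\le2\,\mathbb P(e_i\ne0)/n+\mathbb E\langle e_i,G_{i-1}\rangle^2/n^2.$$

By (4), $\mathbb E\|\theta-\Pi_N\theta\|^2\lesssim\mathbb EK/n+\mathcal J/n^2$.

Next put $v_i=\Pi_Nz_i/\|z_i\|$, $\lambda=\sqrt{n\log n}$ and $F(\theta)=\lambda^{-1}\log\sum_i\cosh(\lambda\langle\theta,v_i\rangle)$. Take $j=N$ and $T=\nabla F$. Then $T\in S_N^\perp$, $\|T\|\le1$ and $\operatorname{div}T\le\lambda$. Convexity gives $\langle\theta,T\rangle\ge F(\theta)-F(0)$. Hence

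$$\mathbb E\max_i|\langle\theta,v_i\rangle|\le\frac{\log(2N+2)}\lambda+\frac\lambda n+\frac{10\sqrt{\mathcal J}}n.$$

Finally, $|s_i|/\|z_i\|\le\|\theta-\Pi_N\theta\|+|\langle\theta,v_i\rangle|$. □

## B MISSING PROOFS FOR LOWER BOUNDS

We build instances with feasible set $B(5)$, query set $B(10)$ and moment bounds $O(1)$. Constant rescaling gives Assumption 2.1.

**The i.i.d. instances.** Let $r(x)\ge0$ be convex and $s(x)$ linear, both $O(1)$-Lipschitz. A sample is one of

$$\Phi(r,s),\qquad7(r-a)_++D,\qquad7(r-a)_++R(x),\tag{5}$$

each with probability $1/3$, plus an independent $\mathcal N(0,1)$ constant. Here $R\ge0$ is a random convex function specified below.

There will be a feasible $x^*$ with $r=0$, $s=1$ and $\mathbb ER(x^*)=o(a)$. By Lemma A.2, every point with $|s|\le\sigma/3$ then has error greater than $a/8$.

The minimiser is hidden in a spike, in the spirit of [14]. We use

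$$\operatorname{dist}\big(z,\operatorname{conv}(B(w)\cup\{z^*\})\big)=(\|z\|-w)_+\quad\text{if }\langle z,z^*\rangle\le w\|z\|.\tag{6}$$

Indeed, the hull contains $B(w)$ and lies in the half-space $\langle\cdot,z\rangle\le w\|z\|$.

**Dilution.** As in [2, 11], multiply the sample by $\pi^{-1/\alpha}$ with probability $\pi$, and replace it by zero otherwise. This preserves the moment bounds and multiplies the mean by $\pi^{1/q}$. Any $N$ calls to the diluted instance can be simulated with $\pi N$ original calls in expectation. We take $\pi=(C\varepsilon/a)^q$.

### B.1 PROOF OF THEOREM 3.1

Let $a=C\max\{\varepsilon,\sqrt{\log d/d}\}$. For a unit vector $\theta$, use (5) with

$$s=\langle\theta,x\rangle,\qquad r=\operatorname{dist}\big(x,\operatorname{conv}(B(a)\cup\{\theta\})\big),\qquad R=0,\qquad x^*=\theta.$$

The null instance has $s=0$ and $r=(\|x\|-a)_+$.

Consider the cone $|\langle\theta,x\rangle|\le a\|x\|$. By (6), the two instances have the same $r$ on it. There we also have $\|x\|\le2\sigma$, $|s|\le\sigma/3$ and $|s|\le10a$. By Lemmas A.1 and A.2, the KL divergence of the null answer from the $\theta$-answer is

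$$O(\iota s^2/\sigma^2)=O\big(\iota\langle\theta,x\rangle^2/\|x\|^2\big).$$

Off the cone, the two samples can be coupled to differ by $O(\Lambda)$. The Gaussian noise then bounds the divergence by $O(\Lambda^2)$.

For uniform $\theta$, a fixed $x$ lies off the cone with probability at most $2e^{-da^2/2}$. The average divergence per call is therefore

$$O(\iota/d+\Lambda^2e^{-da^2/2})=O(\iota/d).$$

After dilution it is $O(\pi\iota/d)$.

Under the null, the queries and the output are independent of $\theta$. By the chain rule and Markov's inequality, there is a $\theta$ for which the transcripts have divergence $O(N\pi\iota/d)$ and the null output lies in the cone with probability at least $0.99$.

On instance $\theta$, a correct method outputs a point of the cone with probability at most $\beta$. Data processing gives

$$N\pi\iota/d\gtrsim0.99\log(1/\beta)-\log2\gtrsim\log(1/\beta).$$

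Since $\pi\iota\asymp\varepsilon^qa^\alpha$, the theorem follows. □

### B.2 PROOF OF THEOREM 3.2

Let $a=C\max\{\varepsilon,d^{-1/(3q)}\}$, $w=\sqrt a$ and $n=\lfloor d/2\rfloor\ge a^{-3q}$. Write $x=(y,z)$, ignoring a spare coordinate.

Draw $(W,\theta)$ as in Lemma A.3 with $\nu=1-a$. With probability at least $0.99$ they are *good*, meaning $\|W\|\le3$ and $1-2a\le\|\theta\|^2\le1$. Put

$$t=\|y-Wz\|,\qquad s=\langle\theta,z\rangle,\qquad z^*=\theta/\|\theta\|^2,\qquad x^*=(Wz^*,z^*),$$

$$r=\sqrt{t^2+\operatorname{dist}\big(z,\operatorname{conv}(B(w)\cup\{z^*\})\big)^2},\qquad b=\sqrt{a+t^2+\|z\|^2-s^2}.$$

Use (5) with $R=\Lambda b/\zeta$. Here $\zeta$ has density $2c_pp\,\zeta\chi'(\zeta)$ on $[1,2]$ and equals $\infty$ otherwise.

For good parameters, $r$ and $b$ are convex and $O(1)$-Lipschitz, and $b(x^*)\le2w$. Thus $R$ satisfies the moment bounds, and $\mathbb ER(x^*)\lesssim a^{3/2}$.

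Consider the cone $|s|\le w\|z\|/6$. On it, $r^2=t^2+(\|z\|-w)_+^2$ and $|s|\le w(w+r)/6\le\sigma/3$.

For $v>0$, the density of $R$ is $2c_pp\,\zeta^2\chi'(\zeta)/v$ at $\zeta=\Lambda b/v$. Since $(\zeta^2\chi')'=\zeta k''$, its $s$-derivative at fixed $t$ and $\|z\|$ is

$$-\frac{2c_pa\Lambda s}{v^3}\,k''(\Lambda b/v).\tag{7}$$

We claim that the sum of (3) and (7) is $O(a^2/(\sigma v^2))$ on the cone.

- If $\sigma<8w$, then $|s|\le2a$ and $b\asymp w$. Each term satisfies the bound separately.
- If $\sigma\ge8w$, then $h_\pm=\sigma\pm s$, $|b-\sigma|\le4w$ and $|s|\le\min\{w\sigma,2w\}$. Both terms are supported on $v\asymp\Lambda\sigma$. By Taylor's formula, (3) equals $2c_pa\Lambda s\,k''(\Lambda\sigma/v)/v^3$ up to a cubic error. The sum is thus at most a constant times
$$\frac a{v^2}\Big(\frac{|s|w}{\sigma^2}+\frac{|s|^3}{\sigma^3}\Big)\lesssim\frac{a^2}{\sigma v^2}.$$

Lemma A.1 now bounds the Fisher information about $s$ by $O(\iota/\sigma^2)$.

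Define a modified oracle for all $(W,\theta)$. It clips $s$ to $[-w\|z\|/6,w\|z\|/6]$ and uses the cone formula for $r$ everywhere. Since $t\le\sigma$, Lemma A.3 applies with $\mathcal J\lesssim N\iota$.

Suppose $N\le cn^2a/\iota$. As $\Lambda^2/\iota\le n$, the bound of that lemma is $O(\sqrt c\,w)+o(w)$. For small $c$, all queries and the output lie in the cone with probability at least $0.99$. The true and modified oracles agree on the cone for good parameters. Hence, on some good instance, the error exceeds $a/8$ with probability at least $0.9$.

Finally, dilute. Stopping the simulation after $10\pi N$ calls adds at most $0.1$ to the failure probability. A correct method therefore needs

$$N\gtrsim\frac{n^2a}{\pi\iota}\asymp d^2\varepsilon^{-q}a^{1-\alpha}.\qquad\square$$

### B.3 PROOF OF THEOREM 3.3

Let $a=C\varepsilon$, so that $n=\lfloor d/2\rfloor\ge a^{-5q}$. Take $\nu=1/2$, and define $t,s$ as in B.2. Call the parameters good if $\|W\|\le3$ and $1/4\le\|\theta\|^2\le1$. This has probability at least $0.99$.

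Choose a small constant $c_0$, and then a smaller one $c_1$. Put $\eta=c_1a$ and

$$\sigma_+=\sqrt{a^2+t^2},\qquad\sigma_-=\sigma_++c_0a(1-\chi(t/a)),\qquad\Gamma(\lambda)=\chi(\lambda\sigma_-)-\chi(\lambda\sigma_+).$$

For small $c_0$, both $\sigma_\pm$ are convex and nondecreasing in $t$. Also $\Gamma=0$ when $t\ge2a$.

*Step 1: instances with a common mean.* Let $u$ have the probability density $c_*[\chi(\Lambda u/\eta)-\chi(u)]$, where $c_*\in[1/2,2]$. Let $\zeta$ be uniform on $[0,4]$. Define

$$K(\zeta,t)=\frac{2c_*\eta}\zeta\,\Gamma\Big(\frac1{a\zeta}\Big),\qquad\bar K(t)=\mathbb EK(\zeta,t)=\frac{c_*\eta}2\log\frac{\sigma_-}{\sigma_+}.$$

The last equality is Frullani's integral, since $K$ vanishes for $\zeta\notin[1/2,3]$.

For $m\in B(1)\subset\mathbb R^n$, write $\tilde s=s-\langle m,z\rangle$. With a fair random sign, set

$$V_1=\eta(\sigma_\pm\pm\tilde s)/u,\qquad V_2=\eta a\zeta-K(\zeta,t)\tilde s,\qquad V_3=D.$$

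For $j$ uniform on $\{1,2,3\}$, the sample is

$$\sigma_++c_1^{3/2}a\|z\|^2-\tfrac13\bar K(t)\langle m,z\rangle+V_j+\mathcal N(0,1).\tag{8}$$

For good parameters, the moment bounds follow as in Lemma A.2.

To check convexity, use the coordinates $(y-Wz,z)$ and a direction $(h,h')$. The term $V_1$ is convex. The terms containing $K$ and $\bar K$ are smooth and vanish for $t\ge2a$. Their second derivative is

$$O\big(c_1\|h\|^2/a+c_1\|h\|\|h'\|\big).$$

For $t\le2a$, the first two terms of (8) contribute at least $\|h\|^2/(12a)+2c_1^{3/2}a\|h'\|^2$. This dominates when $c_1$ is small.

The mean of (8) does not depend on $m$:

$$f=\sigma_++c_1^{3/2}a\|z\|^2-\tfrac13\bar K(t)s+\tfrac\eta6\mathbb E[1/u]\,(\sigma_++\sigma_-)+\text{const}.$$

For small $c_1$ we have $f(W\theta,\theta)\le f(0)-c\eta$, whereas $f(x)\ge f(0)-C\eta|s|$ everywhere. So an output with error at most $c\eta/2$ must have $|s|\gtrsim1$.

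*Step 2: information.* At $\tilde s=0$, direct differentiation gives

$$\partial_s\mathbb P(V_1>v)=\frac{c_*\eta}{2v}\big[\Gamma(\eta/v)-\Gamma(\Lambda/v)\big],\qquad\partial_s\mathbb P(V_2>v)=-\frac{c_*\eta}{2v}\Gamma(\eta/v).$$

Only the term with $\Gamma(\Lambda/v)$ survives in the mixture. It vanishes unless $t<2a$ and $v\in[\Lambda a/2,3\Lambda a]$, and its $v$-derivative is $O(a/v^2)$. Lemma A.1 gives $Jt^2\lesssim\iota$ at $\tilde s=0$.

The answer has the form $A+A'\tilde s+Z$, with $|A'|\le\Lambda$ and $Z$ standard Gaussian. Let $\varrho$ be its density, and differentiate in $s$. Then $\varrho'/\varrho$ and $\varrho''/\varrho$ are the conditional means of $A'Z$ and $A'^2(Z^2-1)$ given the answer. Jensen's inequality yields $\|(\sqrt\varrho)''\|_2\lesssim\Lambda^2$. Since $\sqrt J=2\|(\sqrt\varrho)'\|_2$, for every $\tilde s$ we obtain

$$J\min\{t,1\}^2\lesssim\iota+\Lambda^4\tilde s^2.\tag{9}$$

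*Step 3: recentring.* Let $N=\lfloor c_2n^2/\iota\rfloor$ and $\gamma=\sqrt{\iota/N}$. The oracle starts with $m_1=0$. After call $i$, it draws $o_i\sim\mathcal N(s_i,1/\iota)$ and sets

$$m_{i+1}=\operatorname{proj}_{B(1)}\big(m_i+\gamma(o_i-\langle m_i,z_i\rangle)z_i\big).$$

If $\|\theta\|\le1$, then

$$\mathbb E\|m_{i+1}-\theta\|^2\le\mathbb E\|m_i-\theta\|^2-2\gamma\,\mathbb E\tilde s_i^2+C\gamma^2/\iota.$$

Summing gives $\sum_i\mathbb E\tilde s_i^2\lesssim\sqrt{N/\iota}$.

To define the experiment for all parameters, clip $s$ to $[-10,10]$. This matters only when $\|\theta\|>1$, an event that adds $O(Ne^{-cn})$ to the sum.

Reveal $\sqrt\iota\,o_i$ to the method. This adds at most $\iota$ to $J_i$ and makes $m_i$ a function of the observed past. By (9) and $\Lambda^4/\iota\le n$,

$$\mathcal J\lesssim N\iota+\Lambda^4\sqrt{N/\iota}\lesssim\sqrt{c_2}\,n^2.$$

Lemma A.3 gives $\mathbb E|s_{N+1}|\lesssim c_2^{1/4}+o(1)$. For small $c_2$, the method fails with probability at least $0.9$ on some good instance. Hence $N^{\rm mart}\gtrsim n^2/\iota$. □

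## C MISSING PROOFS FOR UPPER BOUND

Here $\Lambda=\varepsilon^{1-q}$, so that $\Lambda^{1-\alpha}=\varepsilon$. Let $L\ge\log(ed/\varepsilon)$. A quantity is *negligible* if it is $O(e^{-KL})$, where the constant $K$ can be made as large as needed.

Let $\mathbf e\sim\mathcal N(0,I/(C_1Ld))$. For large $C_1$, both $\mathbb P(\|\mathbf e\|>1/2)$ and $\mathbb E(\|\mathbf e\|-1/2)_+$ are negligible. For the analysis, extend each convex sample to $\mathbb R^d$, keeping convexity and its Lipschitz constant.

**Lemma C.1 (Sheared smoothing).** *There is a function $\Psi(\tau,v)$ with $\Psi(\tau,0)=0$, $|\Psi|\le2\Lambda$, and Lipschitz constant $O(1/(|\tau|+\varepsilon))$ in $v$, with the following property. For every convex instance $g$, the function*

$$S_g(x)=\int_{-1}^1\mathbb E\Psi\big(\tau,g(x+\tau\mathbf e,\xi)\big)\,d\tau$$

*equals $U_g+E_g$ on $B(3/2)$. Here $U_g$ is convex and $2$-Lipschitz on $\mathbb R^d$, $E_g$ is $O(\varepsilon L)$-Lipschitz, and $|U_g-g|+|E_g|\lesssim\varepsilon$ on $B(3/2)$.*

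*Proof.* Let $\kappa$ and $\zeta$ be independent and uniform on $[\Lambda,2\Lambda]$ and $[-\varepsilon\Lambda,\varepsilon\Lambda]$ respectively. Set

$$\Psi(\tau,v)=\mathbb E\big[\kappa(\mathbf 1\{v>\kappa\tau+\zeta\}-\mathbf 1\{0>\kappa\tau+\zeta\})\big].$$

The density of $\kappa\tau+\zeta$ is $O(1/(\Lambda(|\tau|+\varepsilon)))$, which gives the Lipschitz bound.

Put $Z=|g(0,\xi)|+2M(\xi)$. Call $(\xi,\mathbf e)$ regular if $Z\le\Lambda/4$ and $\|\mathbf e\|\le1/2$. Irregular pairs have probability $O(\Lambda^{-\alpha})$. By Hölder's inequality they contribute $O(\varepsilon)$ to $\mathbb EZ$. Their contribution $E_g$ to $S_g$ is therefore $O(\varepsilon)$ in size and $O(\varepsilon L)$-Lipschitz.

For a regular pair, the equation $g(x+\tau\mathbf e,\xi)=\kappa\tau+\zeta$ has a unique root $\tau^*(x)$. The function $V=\kappa\tau^*+\zeta$ is $2M(\xi)$-Lipschitz. It is convex, because its epigraph is

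$$\{(x,v):g(x+(v-\zeta)\mathbf e/\kappa,\ \xi)\le v\}.$$

On $B(3/2)$ we have $|\tau^*|\le Z/\Lambda+\varepsilon<1$. So the integral over $\tau$, before averaging, equals $V(x)$. Moreover, $|V(x)-g(x,\xi)|\le Z(Z/\Lambda+\varepsilon)$.

Take $U_g=\mathbb E[V;\text{ regular}]$ and use $\mathbb E[Z^2/\Lambda;\ Z\le\Lambda]\lesssim\varepsilon$. □

The next lemma adapts the Gaussian exploration and optimistic surrogate of [4, 10].

**Lemma C.2 (Gaussian probe).** *Let $\bar U$ be convex and $2$-Lipschitz, and let $\eta\in[\varepsilon,1]$. There are a nondegenerate $X\sim\mathcal N(\mu,\Sigma)$, with $\mathbb E(\|X\|-5/4)_+$ negligible, and a number $\lambda$ satisfying*

$$\max\{\varepsilon/\sqrt d,\,1/d\}/L\lesssim\lambda\le1/(4\sqrt d),$$

*with the following property. Put $X_z=X+\lambda(z-X)$ and $\mathcal E=\{z\in B(3/2):\lambda\|\Sigma^{-1/2}(z-\mu)\|\le1\}$. Suppose $U$ is convex and $2$-Lipschitz, and $\Delta=U-\bar U$ satisfies*

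$$|\mathbb E\Delta(X)|\le\eta,\qquad|\mathbb E[\Delta(X_z)-\Delta(X)]|\le\lambda\eta\quad\text{for all }z\in\mathcal E.\tag{10}$$

*Then $\min_QU\ge\min_Q\bar U-8\eta$.*

*Proof.* Write $m=\min_Q\bar U$. Every convex Lipschitz $F$ satisfies

$$F(z)\ge\mathbb EF(X)+\lambda^{-1}\mathbb E[F(X_z)-F(X)].\tag{11}$$

*Case $\varepsilon\ge d^{-1/2}$.* Let $X=\mu+\varepsilon\mathbf e$, where $\mu\in Q$ minimises $\mathbb E\bar U(X)$. Take $\lambda=\varepsilon/(2\sqrt{C_1Ld})$, so that $Q\subset\mathcal E$. For $z\in Q$ we have $\mathbb E[\bar U(X_z)-\bar U(X)]\ge-2\lambda\varepsilon$, and $\mathbb E\bar U(X)\ge m$. Now apply (10) and (11).

*Case $\varepsilon<d^{-1/2}$.* Let $P(x)=(2+e^{KL})(\|x\|-1)_+$. Mollify $\bar U+P$ to a smooth convex $\psi\ge\bar U+P$, with negligible error and with $\nabla^2\psi\preceq e^{O(L)}I$.

Choose $(\mu,\Sigma)$ to minimise the coercive function $\mathbb E\psi(X)-\frac\eta{2d}\log\det\Sigma$. With $A=\Sigma^{1/2}$, stationarity gives

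$$\mathbb E\nabla\psi(X)=0,\qquad A\,\mathbb E\nabla^2\psi(X)\,A=(\eta/d)I.$$

Convexity and Gaussian integration by parts give $\mathbb E\psi(X)\le\min\psi+\eta\le m+2\eta$. Thus $\mathbb E(\|X\|-1)_+$ is negligible, $\mu\in B(3/2)$ and $\|\Sigma\|\lesssim1$.

For a unit vector $w$, consider $\phi=(d/\eta)\,w^\top A\nabla^2\psi\,Aw$. It has $\mathbb E\phi(X)=1$ and takes values in $[0,e^{L'}]$, where $2\le L'\lesssim L$. If $L'\|v\|^2\le1$, Hölder's inequality with exponent $L'$ on the Gaussian likelihood ratio gives

$$\mathbb E\phi(X+Av)\le e^{3/2}\big(\mathbb E\phi(X)\big)^{1-1/L'}.$$

The same holds with the two laws exchanged. Hence $\mathbb E\phi(X+Av)\in[e^{-3},e^{3/2}]$.

Take $\lambda=1/(500L'd)$ and $v=\lambda A^{-1}(z-\mu)$. By convexity,

$$\psi(X_z)\ge\psi(X+Av)-\lambda\langle\nabla\psi(X+Av),X-\mu\rangle.$$

For $L'\|v\|^2\le1$, Taylor's formula and integration by parts then give

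$$\mathbb E[\psi(X_z)-\psi(X)]\ge\frac{e^{-3}\eta}{2d}\|v\|^2-e^{3/2}\lambda\eta.$$

By (10) and (11), every such $z\in B(3/2)$ satisfies

$$(U+P)(z)\ge m-8\eta+12\eta L'\|v\|^2.$$

When $L'\|v\|^2=1$, this is at least $m+4\eta$. On the other hand, $(U+P)(\mu)\le\mathbb E(U+P)(X)\le m+3\eta$. Convexity along segments from $\mu$ extends the bound to the rest of $Q$. □

Write $H^2=\int(\sqrt{dP}-\sqrt{d\bar P})^2$ for the squared Hellinger distance. By Cauchy–Schwarz, every statistic $T$ satisfies

$$|\mathbb E_PT-\mathbb E_{\bar P}T|\le H\sqrt{2\mathbb E_PT^2+2\mathbb E_{\bar P}T^2}.\tag{12}$$

**Lemma C.3 (One call).** *Let $\hat x$ minimise a convex instance $\bar g$ on $Q$. There is a query distribution such that every convex instance $g$ satisfies*

$$g(\hat x)-\min_Qg\lesssim\varepsilon L\Big(1+\frac{H^2}{\mathcal I}\Big),\qquad\mathcal I=\frac{c\,\varepsilon^q\max\{\varepsilon,d^{-1/2}\}^\alpha}{dL^4}.$$

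*Here $H$ compares the laws of the query–answer pair under $g$ and $\bar g$. Queries and answers may be rounded to finite sets that do not depend on the instances.*

*Proof.* We first prove the bound $O(\varepsilon L)$ when $H^2\lesssim L\mathcal I$.

Apply Lemma C.2 to $U_{\bar g}$ with $\eta=C\varepsilon L$. If $\eta>1$, there is nothing to prove. With probability $1/2$, query $\hat x$. Otherwise query $X+\tau\mathbf e$, where $\tau$ has density $\nu(\tau)\propto1/(|\tau|+\varepsilon)$ on $[-1,1]$.

Round the query to a net of $B(2)$ with negligible mesh. Clip the answer at a level of at least $3\Lambda$, and round it towards zero with negligible mesh. The result $Y$ still has $\mathbb E|Y|^\alpha\le1$. The statistics below are bounded Lipschitz functions of $Y$ times weights with $L^2$-norm $O(L)$. So rounding, and the events $X\notin B(3/2)$ and $\|\mathbf e\|>1/2$, change their means negligibly.

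At $\hat x$, apply (12) to $Y$ clipped at $\Lambda$. This gives

$$|g(\hat x)-\bar g(\hat x)|\lesssim\varepsilon+\Lambda^{1-\alpha/2}H\lesssim\varepsilon.$$

For the other queries, $\mathbb E[\Psi(\tau,Y)^2\mid\tau,\text{query}]\lesssim\Lambda^{2-\alpha}(|\tau|+\varepsilon)^{-\alpha}$. So $T=\Psi(\tau,Y)/\nu(\tau)$ estimates $\mathbb ES_g(X)$ and has $\mathbb ET^2\lesssim L\Lambda^{2-\alpha}$.

For $z\in\mathcal E$, let $\rho_\tau$ be the density ratio of $X_z+\tau\mathbf e$ to $X+\tau\mathbf e$, evaluated at the unrounded query. Then $T_z=(\rho_\tau-1)T$ estimates $\mathbb E[S_g(X_z)-S_g(X)]$.

After whitening, these two Gaussians are $\mathcal N(b,I-\Gamma)$ and $\mathcal N(0,I)$. With $\ell=\lambda\sqrt{dL}$, we have $0\preceq\Gamma\preceq2\lambda I$ and $\|b\|^2\le\min\{1,C\ell^2/\tau^2\}$. Therefore

$$\mathbb E(\rho_\tau-1)^2=\det(I-\Gamma^2)^{-1/2}e^{b^\top(I+\Gamma)^{-1}b}-1\lesssim\min\{1,\ell^2/\tau^2\}.$$

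It follows that

$$\mathbb ET_z^2\lesssim L\Lambda^{2-\alpha}\int_0^1\tau^{1-\alpha}\min\{1,\ell^2/\tau^2\}\,d\tau\lesssim L(\Lambda\ell)^{2-\alpha}.$$

Our assumption implies $H^2\lesssim\varepsilon^q\ell^\alpha/(dL^2)$. By (12), the means of $T$ under $g$ and $\bar g$ differ by $O(\varepsilon)$, and those of $T_z$ by $O(\lambda\varepsilon)$. Subtracting $E_g-E_{\bar g}$ proves (10) for $U=U_g$. Hence

$$\min_Qg\ge\bar g(\hat x)-O(\varepsilon L)\ge g(\hat x)-O(\varepsilon L).$$

For general $H$, mix uniformly the $O(L)$ query distributions for the accuracies $2^j\varepsilon\le1/2$, keeping $L$ fixed. The quantity $H^2$ is linear in the query distribution, and $\mathcal I(2^j\varepsilon)\ge2^j\mathcal I(\varepsilon)$. The least $j\ge0$ with $H^2\le2^j\mathcal I$ therefore gives the bound $O(2^j\varepsilon L)$. If $2^j\varepsilon>1/2$, that bound is trivial. □

### C.1 PROOF OF THEOREM 3.4

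It suffices to treat (2). We use minimax duality as in [3] and a Hellinger potential in the spirit of [6].

Take $L=\log(ed/\varepsilon)$. Round queries and answers as above, and round the output to an $\varepsilon$-net. There are then finitely many deterministic methods with $N$ calls. By the minimax theorem, it suffices to succeed with probability $1-\beta$ under every finitely supported prior on martingale oracles.

Let $f_i$ be the mean of oracle $i$, and let $p_t$ be the posterior after $t$ calls. Given the observed past and $i$, the next sample is an instance with mean $f_i$. Let $\bar g_t$ be the mixture of these instances under $p_{t-1}$, and let $(\hat x_t,\hat y_t)$ be a saddle point of its mean.

With probability $1/2$ each, draw the query from Lemma C.3 applied to $\bar g_t(\cdot,\hat y_t)$ or to $-\bar g_t(\hat x_t,\cdot)$. Output the average of the points $(\hat x_t,\hat y_t)$.

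Fix $x,y\in Q$, and put $r_t(g)=g(\hat x_t,y)-g(x,\hat y_t)$. Adding the two bounds of Lemma C.3 gives

$$r_t(g)\le\delta(1+H^2/\mathcal I),\qquad\delta=C\varepsilon L.$$

With $\kappa=\mathcal I/\delta$, define

$$Z_t=\sum_ip_t(i)\,e^{\kappa\sum_{j\le t}r_j(f_i)},\qquad Z'_t=\sum_ip_{t-1}(i)\,e^{\kappa\sum_{j\le t}r_j(f_i)}.$$

Let $g_t$ be the mixture of the current instances with weights proportional to the summands of $Z'_t$. Jensen's inequality gives $Z'_t\le Z_{t-1}e^{\kappa r_t(g_t)}$. By Bayes' rule, $Z_t/Z'_t$ is the likelihood ratio of answer $t$ under $g_t$ and $\bar g_t$. Consequently,

$$\mathbb E[\sqrt{Z_t}\mid\text{past}]\le\sqrt{Z_{t-1}}\,e^{\kappa r_t(g_t)/2}(1-H^2/2)\le\sqrt{Z_{t-1}}\,e^{\mathcal I/2}.$$

Let $b$ be the final posterior probability that $\sum_tr_t(f_i)>3N\delta$. Then $b\le Z_Ne^{-3N\mathcal I}$, and so

$$\mathbb Eb\le\mathbb E\sqrt b\le e^{-3N\mathcal I/2}\,\mathbb E\sqrt{Z_N}\le e^{-N\mathcal I}.$$

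Take a union bound over an $\varepsilon$-net of pairs $(x,y)$. By convexity and concavity, the output has error $O(\varepsilon L)$ with probability at least $1-\beta$ once

$$N\ge\frac{2d\log(3/\varepsilon)+\log(1/\beta)}{\mathcal I}.$$

Dividing $\varepsilon$ by a logarithmic factor completes the proof. □
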